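\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\begin{document}

\title{Limits of Polarization Decomposition and the Independence of Code Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polarization decomposition of Qi and Wang expresses the capacities of $L$ polarized subchannels through $\mathcal{O}(L^{\log 3})$ conditional output entropies, called polarization factors (PFs). We show that this exponent is optimal for exact computation from PFs of length at most $L$. Let an algorithm read PFs of arbitrary binary linear codes of length at most $L$, choose them adaptively, and process their values in any way. If it returns the exact subchannel capacities of every binary-input memoryless symmetric channel, then it reads at least $L^{\log 3}/3$ PFs on a dense family of channels. We give a decomposition with $(L^{\log 3}+1)/2$ PFs. If longer codes are allowed, their lengths must add up to $\Omega(L^{1+\log 3}/\log L)$. A fixed list of PFs of length at most $L$ needs $\Omega(L^{\log 3})$ members even to select an optimal information set of one given rate on every such channel. The main tool is an independence theorem. As the symmetric channel varies, the mutual informations of finitely many inequivalent nonzero indecomposable linear codes fill a set with nonempty interior.
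\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} turn $L=2^l$ uses of a binary-input channel into $L$ subchannels and send data over the best of them. To construct a code or to measure its rate loss, one has to evaluate these subchannels. On the binary erasure channel (BEC), their capacities obey a scalar recursion. On other channels the output alphabets grow exponentially with $L$, and the usual remedy is approximation. Density evolution was applied to polar codes in \cite{mori}. Degrading and upgrading procedures with guaranteed accuracy were developed in \cite{talvardy,pedarsani}, and the optimal power law for the loss caused by degrading was found in \cite{kartowsky}. Exact expressions for Bhattacharyya parameters have recently been studied in \cite{xu}.

Qi and Wang \cite{qiwang} proposed a different route. They call the conditional entropy of one channel output given some others, when the inputs are bits of a polar subcode, a polarization factor (PF). The chain rule expresses every subchannel capacity through PFs, with one pair of PFs for each of the $3^l=L^{\log 3}$ nonzero entries of the generator matrix. Each PF is then evaluated by pruning a tree. Their complexity estimate, $\mathcal{O}(L^{\log 3}\log L)$, is thus governed by the number of PFs.

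This number looks wasteful. Only $L$ quantities are wanted, and the chain rule gives many identities between PFs. One could change the order of expansion, share PFs between subchannels, or bring in PFs of other codes. There could also be identities, linear or not, which do not come from the chain rule. On the BEC such identities exist, and $L$ PFs suffice (Example~\ref{ex:bec}). \textbf{We determine, within a factor $3/2$, how many PFs of length at most $L$ are needed to obtain the exact capacities of a general binary-input memoryless symmetric (BMS) channel.} We know of no earlier lower bound for this problem. The contributions are as follows.

\begin{itemize}
\item We prove that the mutual informations (MIs) of finitely many inequivalent nonzero indecomposable binary linear codes can be varied independently near every channel of a dense family of BMS channels (Theorem~\ref{thm:indep}). Hence a finite set of PFs determines a subchannel capacity only if the chain rule and additivity already express that capacity through them.
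\item We give a decomposition of all $L$ capacities of a BMS channel into $(3^l+1)/2$ PFs, of which $3^{l-1}$ involve more than $L/2$ outputs (Theorem~\ref{thm:upper}).
\item We prove that $3^{l-1}$ such PFs are necessary for exact computation (Theorem~\ref{thm:lower}). The bound allows all linear codes of length at most $L$, adaptive choices and arbitrary processing. With no limit on the lengths, their sum is $\Omega(L^{1+\log 3}/\log L)$, which is tight up to the logarithm (Theorem~\ref{thm:long}).
\item For every fixed rate, we show that a channel-independent list of PFs of length at most $L$ needs $\Omega(L^{\log 3})$ members to identify an optimal information set on every BMS channel (Theorem~\ref{thm:construction}).
\end{itemize}

A method for arbitrary binary-input channels must handle symmetric ones, so the lower bounds apply to it as well. Every PF is granted exactly, and nothing depends on the accuracy of the pruning step of \cite{qiwang}. The bounds do not cover approximate computation, methods restricted to one family such as Gaussian noise, or algorithms that access the channel by other means.

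Several ideas are borrowed. The upper bound rearranges the telescoping sum of \cite{qiwang}, and only its constant is new. Differentiating the MI of a code with respect to the channel produces extrinsic distributions, as in the theory of generalized EXIT functions \cite{gexit}. The link between indecomposability and irreducibility of a multiaffine polynomial is familiar from matroid theory \cite{cosw}. The proof of Theorem~\ref{thm:lower} is modelled on the packing of disjoint cuts for Steiner trees \cite{gw}. The proof of Theorem~\ref{thm:long} uses random perturbations in the manner of the isolation lemma \cite{mvv} and of exponential shifts \cite{mpx}.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:indep} proves the independence theorem. Section~\ref{sec:count} contains the upper and lower bounds. Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} lists what remains open.

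\emph{Notations:} $\log$ is the base-2 logarithm and $h_2$ is the binary entropy function. For a binary string $t$, its length is $|t|$, and $w_t$ is $2$ raised to the number of ones in $t$. The empty string is $\emptyset$. Note that
\begin{equation}\label{eq:sumw}
\sum_{|t|=k}w_t=3^k.
\end{equation}
All codes are binary and linear, and $n(C)$ is the length of $C$. Deleting the coordinates in a set $A$ gives the code $C\setminus A$, which we call a restriction of $C$. Two codes are equivalent if they differ by a permutation of coordinates.

\section{Preliminary}\label{sec:prelim}
\subsection{Polar code}
Let $L=2^l$ with $l\geq1$, and let $W$ be a BMS channel of capacity $I(W)$. One polarization step produces two BMS channels $W^0$ and $W^1$ \cite{arikan}. The first is the channel from $X_1\oplus X_2$ to $(Y_1,Y_2)$, where $X_1,X_2$ are independent and uniform. Since $W$ is symmetric, the second is equivalent to sending the same bit twice. They satisfy
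\begin{equation}\label{eq:conserve}
I(W^0)+I(W^1)=2I(W).
\end{equation}
Put $W^{tb}=(W^t)^b$ for $b\in\{0,1\}$. The subchannel $W_L^{(i)}$ is $W^s$, where $s$ is the $l$-digit binary expansion of $i-1$.

\subsection{Basic definitions}
Send a uniform codeword $X$ of a code $C$ through independent copies of $W$, and let $Y$ be the output. We write $I_W(C)=I(X;Y)$. The outputs other than $Y_e$ are denoted by $Y_{\sim e}$.

\begin{definition}\label{def:pf}
A PF is a pair $(C,e)$, where $e$ is a coordinate of the code $C$. Its value on $W$ is
\begin{equation}\label{eq:pf}
I(X_e;Y_e|Y_{\sim e})=I_W(C)-I_W(C\setminus e).
\end{equation}
\end{definition}

For additive noise $N$, this value is $h(Y_e|Y_{\sim e})-h(N)$. It is the PF of \cite{qiwang} with the noise entropy subtracted, and Remark 1 below shows that the subtraction is harmless. In \cite{qiwang}, $C$ is a restriction of a polar subcode of length $L$. We allow every linear code.

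A code is \emph{indecomposable} if it is not a direct sum of two codes on disjoint nonempty sets of coordinates. Every code is uniquely a direct sum of indecomposable codes, its \emph{components} \cite{slepian}. A restriction of a direct sum is the direct sum of the restrictions. Hence every indecomposable restriction lies inside one component.

The MI is additive over components, so \eqref{eq:pf} depends only on the component containing $e$. We therefore always take $C$ in Definition~\ref{def:pf} to be indecomposable, and we call $n(C)$ the \emph{length} of the PF.

\begin{definition}
Let $\mathbb{V}$ be the real vector space whose basis consists of the equivalence classes of nonzero indecomposable codes. For a code $C$, let $[C]\in\mathbb{V}$ be the sum of its nonzero components. The vector of a PF $(C,e)$ is $[C]-[C\setminus e]$. For a set $\mathcal{P}$ of PFs, $\langle\mathcal{P}\rangle$ is the span of their vectors.
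\end{definition}

Each $I_W$ extends to a linear functional on $\mathbb{V}$, which maps the vector of a PF to its value.

\begin{definition}\label{def:determine}
A finite set $\mathcal{P}$ of PFs determines a quantity at $W$ if that quantity is the same for all BMS channels on which the PFs of $\mathcal{P}$ have the same values as on $W$.
\end{definition}

This definition covers adaptive algorithms. Suppose that a deterministic algorithm learns about the channel only by reading PFs and is correct on every BMS channel. Let $\mathcal{P}$ be the set that it reads on $W$. It runs identically on every channel with the same values, so $\mathcal{P}$ determines its output at $W$.

\begin{example}\label{ex:bec}
On a BEC with erasure probability $z$, the MI of a code of length at most $L$ is a polynomial in $z$ of degree at most $L$ that vanishes at $z=1$. The same holds for the subchannel capacities. The PFs of the repetition codes of lengths $1,\dots,L$ are $(1-z)z^p$ for $0\leq p<L$, and they span all such polynomials. So $L$ PFs suffice when the channel is known to be a BEC.
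\end{example}

We now define the channels at which the lower bounds hold. Fix a sequence $\rho_1,\rho_2,\dots$ that is dense in $(0,1)$ and algebraically independent over $\mathbb{Q}$. It can be chosen term by term, because only countably many values are excluded at each step. Put $p_j=\rho_j/(1+\rho_j)$.

\begin{definition}
The family $\mathcal{W}$ consists of the following BMS channels. At each use, a state $j$ is drawn with probability $\alpha_j$ and shown to the receiver, and the input is flipped with probability $p_j$. All weights $\alpha_j$ are positive.
\end{definition}

The family is convex. Every BMS channel is equivalent to a mixture of binary symmetric channels (BSCs), and $I_W(C)$ is weakly continuous in the mixing distribution. In this sense $\mathcal{W}$ is dense among all BMS channels.

\textbf{Remark 1:} These channels can be written as $Y=X+N$ with continuous noise. Let $N=S+M$, where $S$ is uniform on $[0,c)$ with $c<1$. Split this interval into pieces of lengths $c\alpha_j$. On the $j$-th piece, let $M$ take the integer value $k$ with probability proportional to $\rho_j^{|k|}$. The fractional part of $Y$ reveals $j$, and the likelihood ratio is $\rho_j^{\pm1}$, as required. Moreover, $h(N)=\log c+\sum_j\alpha_jH(M|j)$, which is finite if the weights decay fast enough. Our perturbations make small changes in finitely many weights, and their effect on $h(N)$ can be cancelled by adjusting $c$. Knowledge of $h(N)$ therefore does not affect the lower bounds.

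\section{Independence of code entropies}\label{sec:indep}
In this section we show that the space $\mathbb{V}$ accounts for every relation between the MIs of linear codes.

\begin{theorem}\label{thm:indep}
Let $C_1,\dots,C_D$ be pairwise inequivalent nonzero indecomposable codes, and let $W\in\mathcal{W}$. Every vector sufficiently close to $(I_W(C_d))_{d=1}^D$ equals $(I_{W'}(C_d))_{d=1}^D$ for some $W'\in\mathcal{W}$. The channel $W'$ differs from $W$ in a fixed finite set of weights, and these differences tend to zero as the vector tends to $(I_W(C_d))_{d=1}^D$.
\end{theorem}

\begin{IEEEproof}
Call a real sequence $\gamma=(\gamma_j)$ admissible if it has finite support and sum zero. Since the weights are positive, they can be moved a little in both directions along any admissible sequence. Each $I_W(C)$ is a polynomial in any finite set of weights. By the inverse function theorem, it suffices to show that the derivative of $(I_W(C_d))_d$ maps the admissible sequences onto $\mathbb{R}^D$.

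\textbf{Step 1: The derivative.}

For a nonzero indecomposable code $C$ and a coordinate $e$, let
\begin{equation*}
\tau_{C,e}=\big|\Pr(X_e=0|Y_{\sim e})-\Pr(X_e=1|Y_{\sim e})\big|.
\end{equation*}
This random variable takes countably many values. They lie in $[0,1)$, because all $p_j$ are positive and no coordinate of $C$ is identically zero.

Send coordinate $e$ through a BSC with crossover probability $(1-z)/2$, and all other coordinates through $W$. The resulting MI is
\begin{equation*}
I_W(C\setminus e)+\mathbb{E}\,h_2\Big(\frac{1-z\tau_{C,e}}{2}\Big)-h_2\Big(\frac{1-z}{2}\Big).
\end{equation*}
We have $1-h_2((1-z)/2)=\sum_{k\geq1}c_kz^{2k}$ with $c_k=1/(2k(2k-1)\ln2)$. The MI is linear in the mixing distribution of each coordinate. Hence the derivative of $I_W(C)$ along an admissible $\gamma$ is $\sum_j\gamma_jF_C(1-2p_j)$, where
\begin{equation}\label{eq:variation}
F_C(z)=\sum_{k\geq1}c_kz^{2k}\sum_e\big(1-\mathbb{E}\,\tau_{C,e}^{2k}\big).
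\end{equation}

\textbf{Step 2: Reduction to a relation between distributions.}

Suppose that the derivative is not onto. Then there is a nonzero vector $(a_d)$ such that $\sum_da_dF_{C_d}$ has the same value at all points $1-2p_j$. These points are dense in $(0,1)$, so the power series is constant. Let $\sigma$ be the finite signed measure
\begin{equation*}
\sigma=\sum_da_d\sum_e\mathrm{law}(\tau_{C_d,e})
\end{equation*}
on $[0,1)$. By \eqref{eq:variation}, $\int(1-\tau^{2k})\,d\sigma=0$ for all $k\geq1$. Letting $k\to\infty$ shows that $\sigma$ has total mass zero, and then all its even moments vanish. Polynomials in $\tau^2$ are dense in the continuous functions on $[0,1]$, so $\sigma=0$. We obtain a contradiction by finding an atom of $\sigma$.

\textbf{Step 3: An atom of the longest code.}

Let $C$ be a longest code among those with $a_d\neq0$, and number its coordinates $0,1,\dots,m$. Define
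\begin{equation*}
P=\sum_{c\in C}\prod_{i=0}^mx_i^{c_i}=P_0+x_0P_1,
\end{equation*}
where $P_0,P_1$ are nonzero polynomials in $x_1,\dots,x_m$. The polynomial $P$ has degree exactly one in each variable. In a nontrivial factorization, the two factors would therefore involve disjoint sets of variables. The set $C$ of exponent vectors would be a Cartesian product, contrary to indecomposability. So $P$ is irreducible, and $P_0,P_1$ are coprime. Each of $x_1,\dots,x_m$ occurs in $P_0$ or $P_1$. It follows that the rational function $P_1/P_0$ depends on all $m$ variables.

With positive probability, coordinate $i$ has state $i$ and received bit $0$ for every $1\leq i\leq m$. The posterior odds of $X_0$ are then
\begin{equation}\label{eq:odds}
(P_1/P_0)(\rho_1,\dots,\rho_m).
\end{equation}
Let $\tau^*$ be the corresponding value of $\tau_{C,0}$.

\textbf{Step 4: No other code has this atom.}

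Let $C'$ be one of the codes with $a_d\neq0$, and suppose that $\tau_{C',e}$ can equal $\tau^*$. Number the coordinates of $C'$ as $0,\dots,m'$ with $e=0$, so that $m'\leq m$. There are states $j_1,\dots,j_{m'}$ and received bits $y_1,\dots,y_{m'}$ for which the posterior odds of coordinate $0$, or their reciprocal, equal \eqref{eq:odds}. Set $y_0=0$ in the first case and $y_0=1$ in the second. Define
\begin{equation*}
Q=\sum_{c\in y+C'}\prod_{i=0}^{m'}x_i^{c_i}=Q_0+x_0Q_1.
\end{equation*}
Then \eqref{eq:odds} equals $(Q_1/Q_0)(\rho_{j_1},\dots,\rho_{j_{m'}})$. By algebraic independence,
\begin{equation*}
(Q_1/Q_0)(x_{j_1},\dots,x_{j_{m'}})=(P_1/P_0)(x_1,\dots,x_m)
\end{equation*}
as rational functions. The right side depends on $m$ variables. Thus $m'=m$ and $(j_i)$ is a permutation of $1,\dots,m$. We renumber the coordinates of $C'$ to make it the identity.

Since $P_0,P_1$ are coprime, $Q=gP$ for a polynomial $g$. As $Q$ has degree at most one in each variable, $g$ is constant. Hence $y+C'=C$. This coset contains zero, so $C'=C$.

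The codes are pairwise inequivalent, so only $C$ contributes to $\sigma(\{\tau^*\})$. Its contribution is a positive multiple of its nonzero coefficient. This contradicts $\sigma=0$.
\end{IEEEproof}

\begin{corollary}\label{cor:span}
Let $W\in\mathcal{W}$, let $\mathcal{P}$ be a finite set of PFs, and let $v\in\mathbb{V}\setminus\langle\mathcal{P}\rangle$. Arbitrarily close to $W$ there are $W',W''\in\mathcal{W}$ on which all PFs of $\mathcal{P}$ have the same values as on $W$, while
\begin{equation*}
I_{W'}(v)<I_W(v)<I_{W''}(v).
\end{equation*}
Thus, for any $v\in\mathbb{V}$, the set $\mathcal{P}$ determines $I_W(v)$ at $W$ if and only if $v\in\langle\mathcal{P}\rangle$.
\end{corollary}

\begin{IEEEproof}
Choose a linear functional $f$ that vanishes on $\langle\mathcal{P}\rangle$ and has $f(v)=1$. Let $C_1,\dots,C_D$ be the codes that occur in $v$ or in the vectors of $\mathcal{P}$. Apply Theorem~\ref{thm:indep} to the values $I_W(C_d)\pm\varepsilon f([C_d])$ for small $\varepsilon>0$.
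\end{IEEEproof}

\section{The number of polarization factors}\label{sec:count}
By Corollary~\ref{cor:span}, the problem is now combinatorial. We identify the vectors that represent the subchannel capacities and ask how many PF vectors are needed to span them.

\subsection{Subcodes as networks}
Given a loopless graph, possibly with parallel edges, label its vertices with bits and put on each edge the sum of its two end labels. The resulting words form the \emph{cut code} of the graph. We use one symbol for a graph and its cut code. Deleting an edge deletes a coordinate. Two graphs that meet in at most one vertex give a direct sum. The edges of a cycle form a minimal parity check, so they lie in one component. Two edges agree in every codeword exactly when they have the same ends.

Define networks $\Gamma_t$ with two terminals as follows. The network $\Gamma_\emptyset$ is one edge. The network $\Gamma_{t0}$ consists of two copies of $\Gamma_t$ in series, and $\Gamma_{t1}$ consists of two copies in parallel. We write
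\begin{equation*}
G_t\triangleq\Gamma_{t1}.
\end{equation*}
Induction on $|t|$ gives three facts.
\begin{enumerate}
\item $\Gamma_{0t}$ is $\Gamma_t$ with every edge subdivided once, and $\Gamma_{1t}$ is $\Gamma_t$ with every edge doubled.
\item Each terminal of $\Gamma_t$ has degree $w_t$.
\item The $2^{|t|}$ edges of $\Gamma_t$ can be partitioned into $w_t$ paths between the terminals, all of the same length.
\end{enumerate}

Subdivision turns a code $C$ into $\{(c\oplus u,u):c\in C,\ u\text{ arbitrary}\}$, and doubling turns it into $\{(c,c):c\in C\}$. So $\Gamma_s$ is the subcode $\mathcal{C}_L(i)$ of \cite{qiwang}, where $s$ is the expansion of $i-1$.

\begin{lemma}\label{lem:vector}
Define vectors in $\mathbb{V}$ by $v_\emptyset=[\Gamma_\emptyset]$ and
\begin{equation}\label{eq:v}
v_{t0}=2[\Gamma_t]-[G_t],\qquad v_{t1}=2v_t-v_{t0}.
\end{equation}
Then $I(W^s)=I_W(v_s)$ for every string $s$ and every BMS channel $W$.
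\end{lemma}

\begin{IEEEproof}
Let $U$ be the sum of the terminal labels. It is a uniform bit and a function of the codeword. In a series connection, the two codewords are independent and their values of $U$ add. In a parallel connection, they share $U$ and are independent given $U$. By induction, the channel from $U$ to the outputs on $\Gamma_t$ is equivalent to $W^t$.

Put $J=I(X;Y|U)$ for the network $\Gamma_t$. The chain rule gives $I_W(\Gamma_t)=I(W^t)+J$ and $I_W(G_t)=I(W^{t1})+2J$. Eliminating $J$ and using \eqref{eq:conserve} gives $I(W^{t0})=2I_W(\Gamma_t)-I_W(G_t)$. The formula for $W^{t1}$ follows from \eqref{eq:conserve}.
\end{IEEEproof}

In particular, let $|t|=l-1$ and let $f$ be a linear functional that vanishes on all codes of length at most $L/2$. Then
\begin{equation}\label{eq:top}
f(v_{t1})=-f(v_{t0})=f([G_t]).
\end{equation}

\subsection{A short decomposition}
\begin{theorem}\label{thm:upper}
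There is a fixed list of $(3^l+1)/2$ PFs of length at most $L$ such that every subchannel capacity of every BMS channel is a fixed integer combination of their values. At most $3^{l-1}$ of them have length greater than $L/2$.
\end{theorem}

\begin{IEEEproof}
Let $\Gamma_t^\circ$ be $\Gamma_t$ with the first terminal and its $w_t$ edges removed. In $\Gamma^\circ_{t0}$ and in $\Gamma^\circ_{t1}$, the two halves meet in one vertex. Hence $[\Gamma_\emptyset^\circ]=0$ and
\begin{align*}
[\Gamma^\circ_{t0}]&=[\Gamma_t^\circ]+[\Gamma_t],&[\Gamma^\circ_{t1}]&=2[\Gamma_t^\circ],\\
[\Gamma_{t0}]&=2[\Gamma_t],&[\Gamma_{t1}]&=[G_t].
\end{align*}
In one of the two halves of $G_t$, delete the $w_t$ edges at the first terminal, one at a time. Let $\pi_{t,k}$ be the PF vector of the $k$-th deletion. Afterwards the halves meet only in the second terminal, so
\begin{equation}\label{eq:decomp}
[G_t]=[\Gamma_t]+[\Gamma_t^\circ]+\sum_{k=1}^{w_t}\pi_{t,k}.
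\end{equation}
Together with \eqref{eq:v}, these recursions express every $v_s$ with $|s|\leq l$ through $[\Gamma_\emptyset]$ and the $\pi_{t,k}$ with $|t|<l$. The vector $[\Gamma_\emptyset]$ is the PF of length one. By \eqref{eq:sumw}, the list has $1+\sum_{j<l}3^j=(3^l+1)/2$ members. Only the $3^{l-1}$ members with $|t|=l-1$ can be longer than $L/2$.
\end{IEEEproof}

\begin{example}
For $L=4$, the list consists of the five PFs that appear in the explicit formulas of \cite{qiwang}. For $L=8$, it has 14 members. The graph $G_{10}$, for instance, is a four-cycle with doubled edges. Deleting one parallel pair leaves three repetition codes of length two. Hence $I(W^{100})$ equals $I(W^1)$ minus two PFs, of lengths 8 and 7.
\end{example}

\subsection{Separation of the subcodes}
The next two lemmas show that a large part of $G_t$ survives fewer than $w_t$ deletions, and that this part still identifies $t$.

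\begin{lemma}\label{lem:survive}
The code $G_t$ is indecomposable. If $|A|<w_t$, then $G_t\setminus A$ has a component of length greater than $2^{|t|}$.
\end{lemma}

\begin{IEEEproof}
Partition each half of $G_t$ into $w_t$ terminal paths of length $2^{|t|}/w_t$. At least $w_t+1$ of the $2w_t$ paths avoid $A$, including one in each half. Any two paths in different halves form a cycle. So all surviving paths lie in one component, and together they have more than $2^{|t|}$ edges. For $A=\emptyset$ they cover $G_t$.
\end{IEEEproof}

\begin{lemma}\label{lem:rigid}
Let $|t|=|t'|=k$. Suppose that an indecomposable code $B$ with $n(B)>2^k$ is equivalent both to a restriction of $G_t$ and to a restriction of $G_{t'}$. Then $t=t'$.
\end{lemma}

\begin{IEEEproof}
We use induction on $k$, the case $k=0$ being trivial. Call two coordinates parallel if they agree in every codeword. If $t$ begins with $1$, the edges of $G_t$ form $2^k$ parallel pairs, so $B$ contains a parallel pair. If $t$ begins with $0$, then $G_t$ is a subdivision of a loopless graph and has no parallel pair. Hence $t=br$ and $t'=br'$ with a common first digit $b$.

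Suppose that $b=1$. From each parallel class of $B$, of size $m$ say, keep $\lceil m/2\rceil$ coordinates. The resulting code $B'$ is equivalent to restrictions of both $G_r$ and $G_{r'}$, and $n(B')>2^{k-1}$. A direct sum decomposition cannot separate nonzero parallel coordinates, so a decomposition of $B'$ would extend to $B$. Thus $B'$ is indecomposable, and $r=r'$ by induction.

Suppose that $b=0$. If $B$ contained exactly one half of a subdivided edge, that half would be a component by itself. This is impossible since $n(B)>1$. So $B$ is the subdivision of a restriction $B'$ of $G_r$, and also of a restriction $B''$ of $G_{r'}$. The dual of the subdivision of $B'$ is $\{(d,d):d\in B'^\perp\}$. Thus $B'^\perp$ is obtained from $B^\perp$ by halving every parallel class, and the same holds for $B''^\perp$. Hence $B'$ and $B''$ are equivalent. They have length greater than $2^{k-1}$, and they are indecomposable because a decomposition would pass to the subdivision. Again $r=r'$ by induction.
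\end{IEEEproof}

From now on, $t$ and $t'$ have length $l-1$. An indecomposable code is \emph{long} if its length exceeds $L/2$. A code of length at most $L$ has at most one long component.

\begin{definition}
A long code $B$ has type $t$ if it is equivalent to a restriction of $G_t$. Its defect $\delta(B)$ is then the least $|A|$ such that $B$ is equivalent to a component of $G_t\setminus A$.
\end{definition}

By Lemma~\ref{lem:rigid}, a code has at most one type.

\begin{lemma}\label{lem:stable}
If $B$ has type $t$ and $\delta(B)+|A|<w_t$, then $B\setminus A$ has a component of type $t$ and defect at most $\delta(B)+|A|$.
\end{lemma}

\begin{IEEEproof}
Regard $B$ as a component of $G_t\setminus A_0$ with $|A_0|=\delta(B)$. By Lemma~\ref{lem:survive}, $G_t\setminus(A_0\cup A)$ has a long component. It lies inside the only long component of $G_t\setminus A_0$, which is $B$.
\end{IEEEproof}

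A list of PFs may also use codes that are not restrictions of any $G_t$. To handle them, we extend the defect to a potential on all codes. Let $\theta=(\theta_t)$ be a real vector. Give a component $B$ of type $t$ the score $\max\{\theta_t-\delta(B),0\}$, and give a component without a type the score zero. Let $\phi_\theta(C)$ be the total score of the components of $C$, and put
\begin{equation}\label{eq:potential}
\Phi_\theta(C)\triangleq\max_A\big\{\phi_\theta(C\setminus A)-|A|\big\}.
\end{equation}

\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{enumerate}
\item[(a)] It defines a linear functional on $\mathbb{V}$ that vanishes on codes of length at most $L/2$.
\item[(b)] If $\theta_t\geq0$, then $\Phi_\theta(G_t)=\theta_t$.
\item[(c)] If $\theta_t\leq w_t$ for all $t$, then $|\Phi_\theta(C)-\Phi_\theta(C\setminus e)|\leq1$ for every code $C$ and coordinate $e$.
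\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The maximization in \eqref{eq:potential} splits over the components of $C$, and a code of length at most $L/2$ has no long restriction. This gives (a). A restriction of $G_t$ has at most one long component, and its type is $t$. So $\Phi_\theta(G_t)\leq\theta_t$, and $A=\emptyset$ attains this bound. This gives (b).

For (c), we first note that deleting one coordinate lowers $\phi_\theta$ by at most one. Only the component $B$ containing that coordinate is affected, and we may assume that it has a type $t$. If $\delta(B)\geq w_t-1$, its score is at most one. Otherwise Lemma~\ref{lem:stable} applies.

Now let $A$ be optimal for $C$. If $e\notin A$, use the same set for $C\setminus e$. If $e\in A$, use $A\setminus\{e\}$. In both cases $\Phi_\theta(C\setminus e)\geq\Phi_\theta(C)-1$. Conversely, adding $e$ to an optimal set for $C\setminus e$ gives $\Phi_\theta(C)\geq\Phi_\theta(C\setminus e)-1$.
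\end{IEEEproof}

\begin{lemma}\label{lem:cuts}
There are linear functionals $f_{t,k}$ on $\mathbb{V}$, for $|t|=l-1$ and $1\leq k\leq w_t$, with the following properties.
\begin{enumerate}
\item[(a)] They vanish on codes of length at most $L/2$. Moreover, $f_{t,k}([G_{t'}])$ is $1$ if $t'=t$ and $0$ otherwise.
\item[(b)] At most one of them is nonzero on the vector of any given PF of length at most $L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\Phi_t$ be the potential with $\theta_t=w_t$ and all other entries zero. Its values on codes are nonnegative integers. For indecomposable $B$, let $f_{t,k}([B])$ be $1$ if $\Phi_t(B)\geq k$ and $0$ otherwise. Part (a) follows from Lemma~\ref{lem:potential}.

A code $C$ of length at most $L$ has at most one long component. So $f_{t,k}([C])$ is the indicator of $\Phi_t(C)\geq k$, even if $C$ is decomposable. By Lemma~\ref{lem:potential}(c), for each $t$ at most one $f_{t,k}$ is nonzero on a given PF $(C,e)$. It remains to exclude two different strings.

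Suppose that $f_{t,k}$ and $f_{t',k'}$ are both nonzero on this PF. Each of $\Phi_t$ and $\Phi_{t'}$ is then positive on $C$ or on $C\setminus e$. After exchanging $t$ and $t'$ if necessary, we can find a code $E\in\{C,C\setminus e\}$, a component $B$ of some $E\setminus A$ of type $t$, and a component $B'$ of some $E\setminus A'$ of type $t'$, such that
\begin{equation}\label{eq:two}
\delta(B)+|A|\leq w_t-1,\qquad\delta(B')+|A'|\leq w_{t'}.
\end{equation}
Indeed, if both potentials are positive on the same code, take that code as $E$. Otherwise we may assume $\Phi_t(C)>0$ and $\Phi_{t'}(C\setminus e)>0$. We then take $E=C$ and add $e$ to the optimal set for $\Phi_{t'}$.

Adding the inequalities in \eqref{eq:two} shows that
\begin{equation*}
\delta(B)+|A'|<w_t\quad\text{or}\quad\delta(B')+|A|<w_{t'}.
\end{equation*}
In the first case, Lemma~\ref{lem:stable} gives a long component $B^*$ of $B\setminus A'$, of type $t$. It is an indecomposable restriction of $E\setminus A'$. So it lies inside the only long component of that code, which is $B'$. Thus $B^*$ also has type $t'$, and $t=t'$ by Lemma~\ref{lem:rigid}. The second case is symmetric.
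\end{IEEEproof}

\subsection{Complexity analysis}
\begin{theorem}\label{thm:lower}
Let $W\in\mathcal{W}$ and $\mathcal{T}\subseteq\{0,1\}^{l-1}$. Let $\mathcal{P}$ be a finite set of PFs of length at most $L$. Suppose that, for each $t\in\mathcal{T}$, it determines $I(W^{t0})$ or $I(W^{t1})$ at $W$. Then $\mathcal{P}$ contains at least $\sum_{t\in\mathcal{T}}w_t$ PFs of length greater than $L/2$. In particular, determining all $L$ capacities takes at least $3^{l-1}=L^{\log3}/3$ such PFs.
\end{theorem}

\begin{IEEEproof}
Let $t\in\mathcal{T}$. By Lemma~\ref{lem:vector} and Corollary~\ref{cor:span}, $\langle\mathcal{P}\rangle$ contains $v_{t0}$ or $v_{t1}$. By \eqref{eq:top} and Lemma~\ref{lem:cuts}(a), each $f_{t,k}$ is nonzero on that vector. So it is nonzero on some PF of $\mathcal{P}$, whose length must exceed $L/2$. By Lemma~\ref{lem:cuts}(b), different pairs $(t,k)$ give different PFs. The last statement follows from \eqref{eq:sumw}.
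\end{IEEEproof}

\begin{corollary}\label{cor:exact}
Consider sets of PFs of length at most $L$ that determine all $L$ capacities at a channel $W\in\mathcal{W}$. The least possible number of members longer than $L/2$ is exactly $3^{l-1}$. The least possible total lies between $3^{l-1}$ and $(3^l+1)/2$. It equals $(3^l+1)/2$ if we also require that, for every $0\leq j\leq l$, the members of length at most $2^j$ determine the capacities of block length $2^j$.
\end{corollary}

\begin{IEEEproof}
The first two statements combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. Under the extra requirement, the PF of length one is needed, and Theorem~\ref{thm:lower} gives $3^{j-1}$ members with length in $(2^{j-1},2^j]$ for each $j\geq1$. The list of Theorem~\ref{thm:upper} meets the requirement.
\end{IEEEproof}

The PFs of \cite{qiwang} all have length at most $L$. A longer code may contain several of the codes $G_t$ at once, so Lemma~\ref{lem:cuts}(b) does not apply to it. The next theorem shows that any saving must be paid for in length.

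\begin{theorem}\label{thm:long}
Let $\mathcal{P}$ be a finite set of PFs of arbitrary lengths that determines all $L$ capacities at some $W\in\mathcal{W}$. Then
\begin{equation}\label{eq:total}
\sum_{(C,e)\in\mathcal{P}}n(C)\geq\frac{L\,(3^{l-1}-2lL)}{52\,l}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The bound is trivial for $l\leq2$, so let $l\geq3$.

\textbf{Step 1: A random potential.}

Let $\mathcal{T}=\{t:w_t\geq4l\}$. By \eqref{eq:sumw},
\begin{equation}\label{eq:heavy}
\sum_{t\in\mathcal{T}}w_t\geq3^{l-1}-2lL.
\end{equation}
For $t\in\mathcal{T}$, let the $\theta_t$ be independent exponential variables with rates $\beta_t=l/w_t\leq1/4$. Set the other entries to zero. Let $\mathcal{E}$ be the event that $\theta_t<w_t-3$ for all $t\in\mathcal{T}$. Its complement has probability at most $2^{l-1}\exp(-l+3/4)\leq1/2$.

As a function of $\theta$, the potential $\Phi_\theta(C)$ is a maximum of finitely many affine functions. Each corresponds to a set $A$ and a choice of typed components of $C\setminus A$. Its slope in $\theta_t$ is the number of chosen components of type $t$. Almost surely, the derivatives
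\begin{equation*}
g_t(C)=\partial\Phi_\theta(C)/\partial\theta_t,\qquad t\in\mathcal{T},
\end{equation*}
exist for all codes and are the slopes of one such function. The chosen components are disjoint and long, so
\begin{equation}\label{eq:slopes}
\sum_{t\in\mathcal{T}}g_t(C)\leq2n(C)/L.
\end{equation}

Each $g_t$ is a linear functional on $\mathbb{V}$. By Lemma~\ref{lem:potential} and \eqref{eq:top}, $g_t(v_{t0})=-1$. Corollary~\ref{cor:span} gives $v_{t0}\in\langle\mathcal{P}\rangle$. Hence, almost surely, for each $t\in\mathcal{T}$ some $(C,e)\in\mathcal{P}$ has $g_t(C)\neq g_t(C\setminus e)$.

\textbf{Step 2: One PF rarely changes a slope.}

Fix $(C,e)$ and $t\in\mathcal{T}$, and condition on the other entries of $\theta$. As a function of $\theta_t\in\mathbb{R}$, the potential $\Phi_\theta(C)$ is convex and piecewise linear with integer slopes. It is constant for $\theta_t\leq0$. So its breakpoints are nonnegative, and $g_t(C)$ is at least the number of breakpoints below $\theta_t$.

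Suppose that $\mathcal{E}$ holds and $g_t(C)\neq g_t(C\setminus e)$. Then a breakpoint lies in $[\theta_t-3,\theta_t+3]$. Otherwise $\Phi_\theta(C\setminus e)-\Phi_\theta(C)$ would be convex on this interval, with a nonzero integer slope at the midpoint. It would rise by at least $3$ towards one end. But it stays in $[-1,1]$ there, by Lemma~\ref{lem:potential}(c).

For any $b\geq0$,
\begin{align*}
\Pr(|\theta_t-b|\leq3)&\leq6\beta_t\exp(3\beta_t)\Pr(\theta_t>b)\\
&\leq13\beta_t\Pr(\theta_t>b).
\end{align*}
Summing over the breakpoints and removing the conditioning gives
\begin{equation*}
\Pr\big(\mathcal{E},\ g_t(C)\neq g_t(C\setminus e)\big)\leq\frac{13\,l}{w_t}\,\mathbb{E}\,g_t(C).
\end{equation*}

\textbf{Step 3: Summation.}

By Step 1, these probabilities add up over $\mathcal{P}$ to at least $\Pr(\mathcal{E})\geq1/2$. Multiply by $w_t$, sum over $t\in\mathcal{T}$ and apply \eqref{eq:slopes}. We obtain
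\begin{equation*}
\frac12\sum_{t\in\mathcal{T}}w_t\leq\frac{26\,l}{L}\sum_{(C,e)\in\mathcal{P}}n(C).
\end{equation*}
Together with \eqref{eq:heavy}, this proves \eqref{eq:total}.
\end{IEEEproof}

\textbf{Remark 2:} The right side of \eqref{eq:total} is of order $L^{1+\log3}/\log L$, while the list of Theorem~\ref{thm:upper} has total length $\mathcal{O}(L^{1+\log3})$. In particular, PFs of length $L^{1+o(1)}$ cannot lower the exponent $\log3$.

\section{Applications}\label{sec:app}
\subsection{Theoretical insights}
Theorem~\ref{thm:indep} is not specific to polar codes. It shows that a linear identity between MIs of linear codes holds on all BMS channels if and only if the components on its two sides cancel. For example, the MI identifies a code.

\begin{corollary}
If two linear codes of the same length have the same MI on every BMS channel, then they are equivalent.
\end{corollary}

\begin{IEEEproof}
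If $[C]\neq[C']$, Corollary~\ref{cor:span} with $\mathcal{P}=\emptyset$ shows that $I_W(C)-I_W(C')$ is not constant. So the codes have the same nonzero components. Since their lengths agree, they also have the same number of zero coordinates.
\end{IEEEproof}

Theorem~\ref{thm:lower} also applies to a single subchannel. The row of the generator matrix with index $s=tb$ has Hamming weight $w_s\leq2w_t$. Hence $I(W^s)$ needs at least $w_s/2$ PFs of length at most $L$. The formula of \cite{qiwang} uses $2w_s$ terms, which is within a factor four of this bound for every subchannel.

\subsection{Polar code construction}
Code construction asks for less than the values of the capacities. For a rate $R$, put $K=\lfloor RL\rfloor$. An \emph{optimal information set} is a set of $K$ subchannels with the largest total capacity. The construction in \cite{qiwang} evaluates a list of PFs that does not depend on the channel and then selects such a set. No list of this kind can have a smaller exponent.

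\begin{theorem}\label{thm:construction}
For every $R\in(0,1)$ there is $c_R>0$ such that the following holds for all large $L$. Let $\mathcal{P}$ be a fixed finite set of PFs of length at most $L$. Suppose that some function of their values returns an optimal information set for every BMS channel with $I(W)>R$. Then $|\mathcal{P}|\geq c_RL^{\log3}$.
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1: Subchannels that are selected on some channels only.}

Draw $t\in\{0,1\}^{l-1}$ with probability $w_t/3^{l-1}$. Its digits are then independent and equal $1$ with probability $2/3$. Start from the BEC of capacity $y_0=(1+R)/2$. A digit $0$ maps the capacity $y$ to $y^2$, and a digit $1$ maps it to at most $2y$. For $y\leq1/36$,
\begin{equation*}
\tfrac13y+\tfrac23\sqrt{2y}\leq\sqrt y.
\end{equation*}
So $\sqrt y$ is a supermartingale until $y$ exceeds $1/36$.

Choose $m$ with $y_0^{2^m}\leq1/144$. With probability $3^{-m}$, the string begins with $m$ zeros. Given this, the maximal inequality shows that $y$ stays at most $1/36$ from then on with probability at least $1/2$. Also, $t$ has at least $0.6l$ ones with probability tending to one. Let $\mathcal{T}$ be the set of strings with at least $0.6l$ ones and final capacity at most $1/36$. For large $l$,
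\begin{equation}\label{eq:mass}
\sum_{t\in\mathcal{T}}w_t\geq3^{l-1-m}/4.
\end{equation}

Fix $t\in\mathcal{T}$ and put $s=t0$. On the BEC above, the fraction of subchannels with capacity greater than $1/2$ tends to $y_0>R$ \cite{arikan}. So at least $K$ subchannels are strictly better than $s$.

Now take a BEC with erasure probability $z\to0$. The erasure probability of subchannel $r$ is asymptotic to a positive constant times $z^{w_r}$. For small $z$, every string with fewer than $0.6l$ ones is therefore strictly worse than $s$. Only $o(L)$ strings remain, so fewer than $K$ other subchannels are at least as good as $s$.

\textbf{Step 2: A tie at the threshold.}

Let $\kappa(W)$ be the $K$-th largest capacity among the subchannels other than $s$. The continuous function $I(W^s)-\kappa(W)$ is negative on the first BEC and positive on the second. By density, it takes both signs on channels of $\mathcal{W}$ with capacity greater than $R$. These channels form a convex set, so the function vanishes at one of them. Call this channel $W$, and let $\mathcal{A}$ be the set returned on it.

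There is a string $s'\neq s$ with $I(W^{s'})=I(W^s)$ such that exactly one of $s,s'$ lies in $\mathcal{A}$. Indeed, at least $K$ other subchannels are as good as $s$, and at most $K-1$ are strictly better. If $s\in\mathcal{A}$, one of the former is outside $\mathcal{A}$. If $s\notin\mathcal{A}$, some member of $\mathcal{A}$ is not strictly better. In either case, optimality of $\mathcal{A}$ forces equality.

\textbf{Step 3: Breaking the tie.}

Suppose that $v_s-v_{s'}\notin\langle\mathcal{P}\rangle$. Corollary~\ref{cor:span} gives two channels near $W$, with the same PF values as $W$, on which $s$ and $s'$ are strictly ordered in opposite ways. Both have capacity greater than $R$. The set $\mathcal{A}$ is returned on both and is not optimal on one of them. This is a contradiction, so $v_s-v_{s'}\in\langle\mathcal{P}\rangle$.

By \eqref{eq:top} and Lemma~\ref{lem:cuts}(a), $f_{t,k}(v_s-v_{s'})$ is $-2$ if $s'=t1$ and $-1$ otherwise. Thus every $f_{t,k}$ with $t\in\mathcal{T}$ is nonzero on some PF of $\mathcal{P}$. Lemma~\ref{lem:cuts}(b) and \eqref{eq:mass} give the result with $c_R=3^{-m}/12$.
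\end{IEEEproof}

\section{Discussions}\label{sec:disc}
\subsection{Conclusion}
Over general BMS channels, the MIs of linear codes satisfy no identities beyond those implied by equivalence and additivity. The cost of a polarization decomposition therefore reduces to a problem about deleting coordinates from codes. For exact capacities and PFs of length at most $L$, the minimum number of PFs lies between $L^{\log3}/3$ and $(L^{\log3}+1)/2$. In this setting, the count of Qi and Wang can be improved by a constant factor only.

\subsection{Future works}
We have not closed the factor $3/2$ in the total count. The question is whether long PFs can help with the capacities of shorter block lengths, which the last part of Corollary~\ref{cor:exact} excludes by assumption. We also do not know whether PFs much longer than $L$ can reduce the number of PFs, or whether Theorem~\ref{thm:construction} extends to adaptive algorithms.

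The neighbourhood in Theorem~\ref{thm:indep} may be very small, so our results give no bound at a prescribed numerical accuracy. Finally, the proof needs a rich family of channels. It would be interesting to determine the number of PFs when the noise is known to be Gaussian.

\end{document}
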